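# Discrete-Time Systems with a Regular Flat Output and their Linearization by Shift Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear discrete-time systems with $m$ inputs and a flat output that is regular, i.e., meets certain rank conditions. We prove that at most $3m-2$ chains of prolongations and prelongations render such a system static feedback linearizable, however many forward- and backward-shifts the flat output involves. If $m-1$ of its components depend only on the state and the input, then $m-1$ chains of each kind suffice, and their total length is minimal for this flat output. For analytic data, the rank conditions hold along almost every periodic trajectory of sufficiently long period near the equilibrium. Polynomial examples show that $m-1$ chains of each kind can be necessary, that the chains must in general be nested, and that two-input systems can require a third chain. They also show that without regularity no number of chains need suffice at the equilibrium.

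## I. INTRODUCTION

Flatness goes back to the work of Fliess, Lévine, Martin and Rouchon on continuous-time systems [1]. The trajectories of a flat system are parameterized by freely assignable functions, which is the basis of many methods for motion planning and tracking.

In discrete time, the flat output and the parameterization may involve both future and past values [2], [3]. Admitting only one time direction gives the subclasses of forward- and backward-flat systems, for which geometric tests are available [4], [5], [6]. Every flat system can be linearized by some dynamic feedback [2]. It is natural to ask whether this feedback can be assembled from chains of forward-shifts (prolongations) and chains of backward-shifts (prelongations).

Schrotshamer, Kolar and Schöberl [7, Prop. 14] gave a positive answer, with one chain of each kind, for systems with two inputs and a flat output $y=\varphi(x,u)$. In [8], building on the successive input transformations of [9], they treated any number of inputs for the forward-flat and the backward-flat subclass. Both papers implicitly take the occurring ranks to be constant. Systems outside these two subclasses are not covered if they have more than two inputs or lack an $(x,u)$-flat output. For related continuous-time results, which concern a prescribed flat output, see [10].

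In this contribution we remove the restrictions on the number of inputs, on the subclass, and on the arguments of the flat output. We retain rank conditions, which Definition 3 makes explicit under the name regularity.

- For every regular flat output, at most $3m-2$ chains suffice. If $m-1$ components are functions of $(x,u)$, then $m-1$ chains of each kind suffice, with the same total length $\#R-n$ as in [7] (Theorem 4).
- For analytic data, regularity need not be assumed along generic periodic trajectories of long period near the equilibrium (Corollary 8).
- For every $m\ge2$, neither of the two numbers $m-1$ can be lowered (Proposition 12).
- Later chains must in general be attached to functions of earlier ones, and for two inputs two chains do not always suffice (Propositions 13 and 14).
- Without regularity, even an $(x,u)$-flat polynomial two-input system may admit no linearization by chains around its equilibrium (Proposition 15).

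The four propositions hold for all choices of the flat output. We do not determine whether $3m-2$ is optimal; for $m=2$ the optimal number is three or four.

The componentwise construction of the chains follows the idea of [8] and [9]. Analogous decompositions into elementary extensions are Sluis's extension theorem (see [11]) and Williams's decomposition of conjugacies into state splittings [12]. The lower bounds rest on a discrete-time variant of the ruled-manifold argument of [13] and [14].

Section II fixes the setting, Section III contains the linearization theorem, and Section IV establishes its limits.

*Notation.* Superscripts index components, and $h_{[k]}$ with $k\in\mathbb Z$ is the $k$th shift of $h$. We write $h^+=h_{[1]}$ and $h_{[k,l]}=(h_{[k]},\dots,h_{[l]})$, which is empty for $k>l$. Superscripts on the matrix $A$ and on the scalars $s,t$ are powers. Unit vectors are denoted by $e_i$.

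## II. FLATNESS AND SHIFT CHAINS

We study smooth systems

$$x^+=f(x,u),\qquad \dim(x)=n,\quad\dim(u)=m,\tag{1}$$

with $\operatorname{rank}(\partial_uf)=m$ and $\operatorname{rank}(\partial_{(x,u)}f)=n$. Except in Corollary 8, everything is local around an equilibrium. The first rank condition implies that $u$ is a function of $(x,x^+)$. The second allows us to choose $\zeta=g(x,u)$ such that $(f,g)$ is a local diffeomorphism.

The space of trajectories has the coordinates $(\dots,\zeta_{[-2]},\zeta_{[-1]},x,u,u_{[1]},\dots)$, and each function on it depends on finitely many of them. The forward-shift $\delta$ acts invertibly on functions and 1-forms. With $\mathcal X=\operatorname{span}\{\mathrm dx\}$, the *past* and the *future* of (1) are

$$\mathcal P=\sum_{k\le0}\delta^k\mathcal X=\operatorname{span}\{\dots,\mathrm d\zeta_{[-1]},\mathrm dx\},\qquad
\mathcal F=\sum_{k\ge0}\delta^k\mathcal X=\operatorname{span}\{\mathrm dx,\mathrm du,\mathrm du_{[1]},\dots\}.$$

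At every point they satisfy

$$\mathcal P\cap\mathcal F=\mathcal X.\tag{2}$$

**Definition 1** ([2], [7]). The system (1) is *flat* if there is an $m$-tuple $y$ of functions on the space of trajectories such that $x$ and $u$ are functions of finitely many shifts of $y$. Such a tuple is a *flat output*.

The shifts $y^j_{[k]}$ of a flat output are functionally independent [2], and so form a second system of coordinates. Shifting individual components gives again a flat output.

Let $a_j$ and $b_j$ be the lowest and the highest shift of $y^j$ on which $x$ depends. Then

$$x=F_x(y_{[a,b]}),\qquad y_{[a,b]}=(y^1_{[a_1,b_1]},\dots,y^m_{[a_m,b_m]}).$$

As in [7], we put $\#R=\sum_j(b_j-a_j+1)$ and $d=\#R-n$. If $d=0$, then $y$ is called a *linearizing output*. In this case the state $y_{[a,b]}$ and the input $y_{[b+1]}$ put (1) into Brunovsky form. Thus, a system is static feedback linearizable if and only if it has a linearizing output.

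**Definition 2.** Let $h=h(x,u)$ be a scalar function and $l\ge1$.

(i) Suppose that $\mathrm dh\notin\mathcal X$ at the equilibrium, and complete $h$ to an input transformation $(h,\bar u^2,\dots,\bar u^m)$. Attaching a *prolongation chain* of length $l$ to $h$ gives the system with state $(x,h_{[0,l-1]})$ and input $(h_{[l]},\bar u^2,\dots,\bar u^m)$.

(ii) Suppose that $\mathrm dh\notin\delta\mathcal X$ at the equilibrium. Attaching a *prelongation chain* of length $l$ to $h$ gives the system with state $(h_{[-l,-1]},x)$ and input $u$.

A *chain extension* is a finite sequence of chains, each attached to the system produced by its predecessors. It is *linearizing* if the final system is static feedback linearizable.

Both operations preserve the two rank conditions and the space of trajectories. In particular, a system with a linearizing chain extension is flat. A prolongation chain adds $\mathrm dh_{[0,l-1]}$ to $\mathcal P$ and leaves $\mathcal F$ unchanged. A prelongation chain adds $\mathrm dh_{[-l,-1]}$ to $\mathcal F$ and leaves $\mathcal P$ unchanged.

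If $y$ is a linearizing output of the final system, then the final state determines $y_{[a,b]}$. Hence the total length of the chains is at least $d$.

Now let $y$ be any flat output. After shifting its components backward, there is a $q\ge0$ such that

$$y^j=\varphi^j(\zeta_{[-q,-1]},x,u),\qquad j=1,\dots,m-1.\tag{3}$$

Nothing is required of $y^m$. We form the two ordered lists

$$y^1_{[-1]},\dots,y^1_{[a_1-q]},\ \ \dots,\ \ y^{m-1}_{[-1]},\dots,y^{m-1}_{[a_{m-1}-q]},\tag{4}$$

$$y^1_{[0]},\dots,y^1_{[b_1]},\ \ \dots,\ \ y^{m-1}_{[0]},\dots,y^{m-1}_{[b_{m-1}]}.\tag{5}$$

Within each component the shifts decrease in (4) and increase in (5). The block of a component may be empty.

**Definition 3.** A flat output of the form (3) is *regular* if the following holds near the equilibrium.

(R1) For every initial segment $z$ of (4) or of (5), the Jacobian matrix of $(\zeta_{[-q,-1]},x,z)$ has constant rank.

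(R2) The columns $\partial_{y^m_{[a_m]}}F_x$ and $\partial_{y^m_{[b_m]}}F_x$ are nonzero on a dense set.

Condition (R2) is automatic if these two columns have constant rank or are analytic.

## III. LINEARIZATION OF MULTI-INPUT SYSTEMS

### A. Linearization of Systems with a Regular Flat Output

**Theorem 4.** *Let the system (1) have a regular flat output $y$, with $q$ as in (3). Then $y$ is a linearizing output of a chain extension which consists of*

*(a) $m$ prelongation chains of length $q$ attached to $\zeta^1,\dots,\zeta^m$, which are absent if $q=0$, followed by*

*(b) at most $m-1$ prelongation chains, followed by*

*(c) at most $m-1$ prolongation chains.*

*The states added in (b) and (c) are shifts of $y^1,\dots,y^{m-1}$, and their number is exactly $d=\#R-n$.*

*Proof.* **Step 1: Reduction to $q=0$.** The chains (a) give the state $(\zeta_{[-q,-1]},x)$. Since $\zeta$ is a function of $(x,x^+)$, this state and $x_{[-q,0]}$ determine each other. Hence $n$ grows by $mq$, every $a_j$ decreases by $q$, and every $b_j$ is unchanged. The difference $d$ and condition (R2) are therefore preserved. The components (3) are functions of the new state and input, and (R1) becomes the same condition with $q=0$.

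So we may assume $q=0$. For $j<m$, the component $y^j$ is then a function of $(x,x^+)$, which implies $a_j\le0\le b_j+1$. Thus (4) and (5) together consist precisely of the functions $y^j_{[a_j,b_j]}$ with $j<m$.

**Step 2: Construction of the chains.** We denote the current state by $\hat x$ and put $\hat{\mathcal X}=\operatorname{span}\{\mathrm d\hat x\}$.

We first go through (4). Suppose that $\hat{\mathcal X}$ is spanned by $\mathrm dx$ and the differentials of the blocks $1,\dots,j-1$. If no entry of block $j$ raises the rank in (R1), then all of them are functions of $\hat x$, and no chain is needed.

Otherwise, let $y^j_{[-\sigma]}$ be the first entry that raises the rank. By (R1), the preceding entries are functions of $\hat x$. Hence $h=y^j_{[-\sigma+1]}$ is a function of the current state and input; for $\sigma=1$ this follows from (3). Also by (R1), $\mathrm dh_{[-1]}\notin\hat{\mathcal X}$ at the equilibrium, i.e., $\mathrm dh\notin\delta\hat{\mathcal X}$. A prelongation chain attached to $h$ now adds the remaining entries $y^j_{[a_j,-\sigma]}$ to the state.

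After this, $\mathcal X\subset\hat{\mathcal X}\subset\mathcal P$, and therefore $\hat{\mathcal X}\cap\mathcal F=\mathcal X$ by (2). The differentials of the entries of (5) lie in $\mathcal F$. So every initial segment of (5) has the same rank modulo $\hat{\mathcal X}$ as modulo $\mathcal X$, and this rank is constant.

We now go through (5) in the same way. If $y^j_{[\rho]}$ is the first entry of block $j$ that raises the rank, then either $\rho=0$ or $y^j_{[\rho-1]}$ is a function of the current state. In both cases $h=y^j_{[\rho]}$ is a function of the current state and input, and $\mathrm dh\notin\hat{\mathcal X}$ at the equilibrium. A prolongation chain attached to $h$ adds $y^j_{[\rho,b_j]}$.

The final state $\hat x$ is a function of $y_{[a,b]}$ and satisfies

$$\mathrm dy^j_{[k]}\in\hat{\mathcal X}\qquad\text{for } a_j\le k\le b_j,\quad j<m.\tag{6}$$

**Step 3: The last component needs no chain.** Let $\hat{\mathcal P}$ and $\hat{\mathcal F}$ be the past and the future of the final system. Shifting (6) gives $\mathrm dy^j_{[k]}\in\hat{\mathcal P}$ for all $k\le b_j$ and $j<m$.

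Since $y^m$ depends on finitely many coordinates, there is an $N$ such that $\mathrm dy^m_{[k]}\in\mathcal P$ for $k\le-N$ and $\mathrm dy^m_{[k]}\in\mathcal F$ for $k\ge N$. By (R2), we can choose a point near the equilibrium at which the finitely many shifts of the two columns used below are all nonzero.

At this point, we claim that $\mathrm dy^m_{[k]}\in\hat{\mathcal P}$ for all $k\le b_m$. Let $-N<k\le b_m$, and assume the claim for all smaller indices. Then

$$\mathrm dx_{[k-b_m]}\equiv\delta^{k-b_m}\big(\partial_{y^m_{[b_m]}}F_x\big)\,\mathrm dy^m_{[k]}\pmod{\hat{\mathcal P}}.$$

The components of the left-hand side lie in $\hat{\mathcal P}$, and the column on the right is nonzero. This proves the claim by induction.

Descending induction with $\mathrm dx_{[k-a_m]}$ and the other column of (R2) gives $\mathrm dy^m_{[k]}\in\hat{\mathcal F}$ for all $k\ge a_m$. By (2) for the final system, (6) therefore holds at the chosen point also for $j=m$. Consequently, $\dim(\hat x)=\#R$.

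The components of $\hat x$ are thus $\#R$ functions of the $\#R$ variables $y_{[a,b]}$, with differentials that are independent at the equilibrium. Hence $y_{[a,b]}\mapsto\hat x$ is a local diffeomorphism. So $y$ is a linearizing output, and exactly $\#R-n$ states have been added. ∎

**Remark 5.** For $m=2$ and $q=0$, we obtain the extension of [7, Prop. 14], although only one component has to be a function of $(x,u)$. For the forward- and backward-flat outputs used in [8], the list (4) or (5), respectively, is empty.

**Corollary 6.** *Every system (1) with a regular flat output becomes forward-flat after at most $2m-1$ prelongation chains.*

*Proof.* The chains (c) do not change the future. So the system obtained after (b) already has the future $\operatorname{span}\{\mathrm dy^j_{[k]}:k\ge a_j\}$. Hence $(y^1_{[a_1]},\dots,y^m_{[a_m]})$ is a function of its state, its input and forward-shifts of its input, and parameterizes them by forward-shifts alone. ∎

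For $q>0$, the total length in Theorem 4 is $d+mq$. For a prescribed flat output, an excess over $d$ cannot always be avoided.

**Example 7.** Consider $x^+=u$ with $n=m=2$ and $\zeta=x$. Imitating the duality between points and lines in the plane, define $y$ near the origin by

$$y^1=u^1+(1+u^2)y^2,\qquad y^2=x^2_{[-1]}+x^1_{[-1]}y^1.\tag{7}$$

The backward-shift of the first equation and the forward-shift of the second can be solved for $x$ in terms of $y_{[-1]}$ and $y_{[1]}$. So $y$ is a flat output with $d=4$. It is regular with $q=1$, because it is analytic and $\mathrm dy^1=\mathrm du^1+\mathrm dx^2_{[-1]}$ at the origin.

In an extension of total length $4$ with linearizing output $y$, every state would be a function of $y_{[-1,1]}$. If the first chain is a prolongation, it adds a state $h(x,u)$. Differentiating $h$ and (7) with respect to $y^2_{[2]}$ gives

$$\partial_{u^2}h=y^2\,\partial_{u^1}h.$$

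Since $y^2$ varies with $x^2_{[-1]}$ and $h$ does not, it follows that $\partial_uh=0$.

If the first chain is a prelongation, it adds a state $h(x_{[-1]},x)$. Differentiation with respect to $y^1_{[-2]}$ gives $\partial_{x^1_{[-1]}}h=y^1\partial_{x^2_{[-1]}}h$. Since $y^1$ varies with $u^1$, it follows that $\partial_{x_{[-1]}}h=0$. Both cases contradict Definition 2.

### B. Linearization of Analytic Systems

**Corollary 8.** *Let $f$, $g$ and a flat output (3) be analytic, with no regularity assumed. For every sufficiently large $T$, the conclusion of Theorem 4 holds, with time-invariant transformations, around almost every $T$-periodic trajectory close to the equilibrium.*

*Proof.* The map $F_x$ is analytic, since the analytic submersion $y_{[a,b]}$ has an analytic local section. Condition (R1) concerns finitely many analytic matrices. Hence there is a nonzero analytic function $\Delta(y_{[-N,N]})$ such that all of them have their maximal rank wherever $\Delta\neq0$.

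Let $T>2N$. The $T$-periodic trajectories near the equilibrium are parameterized by $y(0),\dots,y(T-1)$, and no shift of $\Delta$ vanishes identically in these parameters. Neither does $x(k)-x(l)$ for $0\le k<l<T$. Otherwise, by time-invariance, all these trajectories and their flat outputs would have the period $l-k$.

Outside a set of measure zero, the states $x(0),\dots,x(T-1)$ are therefore distinct, and (R1) holds near all points of the orbit with the same ranks. Condition (R2) holds by analyticity. The proof of Theorem 4 now applies to germs along the orbit. The local transformations are defined on disjoint neighborhoods, so they combine into time-invariant ones. ∎

## IV. LIMITS OF THE LINEARIZATION BY SHIFT CHAINS

All systems in this section are polynomial and are considered around the origin. Flat outputs and chain extensions may be arbitrary smooth ones.

### A. The Highest and Lowest Shifts in a Parameterization

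The examples are built from systems

$$\xi^+=A\xi+\gamma(w),\qquad\dim(\xi)=\nu,\quad\dim(w)=m,\tag{8}$$

with an invertible matrix $A$ and a polynomial map $\gamma$ that satisfies $\gamma(0)=0$ and $\operatorname{rank}(\partial_w\gamma(0))=m$. Here we can take $\zeta=w$. We abbreviate $w'=(w^1,\dots,w^{m-1})$. The first lemma is the usual construction for linear time-varying systems.

**Lemma 9.** *If $\gamma(w)=\alpha(w')+B(w')w^m$ and $(A,B(0))$ is controllable, then (8) has a regular flat output $(w',c\,\xi)$ with $q=0$. The row $c$ is an analytic function of $w'_{[-\nu+1,-1]}$.*

*Proof.* By controllability, the equations

$$cA^{i-1}B(w'_{[-i]})=0\quad(i=1,\dots,\nu-1),\qquad cA^{\nu-1}B(0)=1$$

determine $c$ near the origin. For $k=0,\dots,\nu-1$, they imply that $(c\,\xi)_{[k]}$ equals $c_{[k]}A^k\xi$ plus a function of shifts of $w'$. At the origin, the product of the rows $c(0)A^k$ with the controllability matrix is anti-triangular with unit anti-diagonal. So these equations can be solved for $\xi$, and $w$ follows from $(\xi,\xi^+)$.

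The entries of (4) and (5) are coordinates, which gives (R1). Condition (R2) holds by analyticity. ∎

For the lower bounds, we replace every smooth function by its Taylor series at the origin. These series form an integral domain on which $\delta$ is an automorphism. From now on, spans are taken over its field of fractions.

For a flat output $y$, put $D_{j,k}=\partial/\partial y^j_{[k]}$. For a tuple $z$, let $\tau_j(z)$ and $\beta_j(z)$ be the largest and the smallest $k$ with $D_{j,k}z\ne0$. If there is no such $k$, they are $-\infty$ and $+\infty$. We also put

$$\mathcal P^y=\operatorname{span}\{\mathrm dy_{[k]}:k<0\}.$$

A function $h$ satisfies $\mathrm dh\in\mathcal P^y$ if and only if $\tau_j(h)<0$ for all $j$. The past of a static feedback linearizable system equals $\mathcal P^y$ for a suitably shifted linearizing output.

**Lemma 10.** *Let $y$ be any flat output of (8), and let $D=D_{j,\tau_j(w)}$ and $D'=D_{i,\beta_i(w)}$ for any $i,j$. Then $DD'\gamma(w)=0$.*

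*Proof.* The state $\xi$ depends on every component of $y$, since $y$ is a function of shifts of $\xi$. From $\gamma(w)=\xi^+-A\xi$ and the rank conditions on $A$ and $\gamma$, we get $\tau_j(w)=\tau_j(\xi)+1$ and $\beta_i(w)=\beta_i(\xi)$. Hence $D\xi=0$ and $D'\xi^+=0$. As $D$ and $D'$ commute, the claim follows. ∎

For $m\ge2$, let $\Sigma_m$ be the system (8) with the following data. The components of $\gamma$ are $w^1,\dots,w^m$ and all quadratic monomials in $w$ except $(w^m)^2$. The matrix $A$ permutes the $\nu$ coordinates in a single cycle. Since $B(0)=e_m$, Lemma 9 applies.

**Lemma 11.** *For every flat output of $\Sigma_m$ and every $j$,*

$$\tau_j(w')<\tau_j(w^m),\qquad\beta_j(w')>\beta_j(w^m).$$

*Proof.* Take $i=j$ in Lemma 10. The linear components of $\gamma$ give $DD'w=0$. The quadratic ones then give

$$Dw^k\,D'w^l+Dw^l\,D'w^k=0\qquad\text{for }(k,l)\ne(m,m).$$

So the product of the nonzero linear forms $\sum_k(Dw^k)\theta_k$ and $\sum_k(D'w^k)\theta_k$, in indeterminates $\theta_k$, is a multiple of $(\theta_m)^2$. Both forms are therefore multiples of $\theta_m$. ∎

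### B. The Number of Chains

**Proposition 12.** *For $m\ge2$, the system $\Sigma_m$ has a regular flat output with $q=0$. Every linearizing chain extension of $\Sigma_m$ contains at least $m-1$ prolongation chains and at least $m-1$ prelongation chains.*

*Proof.* The first claim is Lemma 9. Write the past of the final system as $\mathcal P^y$. It is spanned by $\mathcal P$ and the differentials $\mathrm dh_{[0,l-1]}$ of the prolongation chains. Since $\delta\mathcal P=\mathcal P+\operatorname{span}\{\mathrm dw\}$, the $m$-dimensional quotient $\delta\mathcal P^y/\mathcal P^y$ is spanned by $\mathrm dw$ and one form $\mathrm dh_{[l]}$ per prolongation chain.

We have $\tau_j(w^m)\le0$ for all $j$, so Lemma 11 gives $\mathrm dw'\in\mathcal P^y$. Thus $\mathrm dw$ contributes at most one dimension, and there are at least $m-1$ prolongation chains.

After shifting the components of $y$ again, the final future is $\hat{\mathcal F}=\operatorname{span}\{\mathrm dy_{[k]}:k\ge0\}$. The quotient $\delta^{-1}\hat{\mathcal F}/\hat{\mathcal F}$ is spanned by $\mathrm dw_{[-1]}$ and one form per prelongation chain. Lemma 11 gives $\mathrm dw'_{[-1]}\in\hat{\mathcal F}$, and the second bound follows. ∎

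The same argument without chains shows that no flat output satisfies $\mathcal P=\mathcal P^y$ or $\mathcal F=\operatorname{span}\{\mathrm dy_{[k]}:k\ge0\}$. So $\Sigma_m$ is neither backward- nor forward-flat. For $m\ge3$, it is covered by Theorem 4 but not by [7] or [8].

### C. The Nesting of Chains

We call the prolongations of an extension *unnested* if they are attached to the components of a single input transformation $\bar u=\Phi(x,u)$ of the original system, with lengths $l_i\ge0$. Unnested prelongations are defined likewise, by a single choice of $\zeta=g(x,u)$.

Suppose that a linearizing extension has unnested prolongations. We have $\delta^k\mathcal P=\mathcal P+\operatorname{span}\{\mathrm d\bar u_{[0,k-1]}\}$. Shifting the final past backward by the smallest length, and reducing the lengths accordingly, therefore gives a flat output with

$$\mathcal P^y=\mathcal P+\operatorname{span}\{\mathrm d\bar u^i_{[0,l_i-1]}:i=1,\dots,m\},\qquad\min_il_i=0.\tag{9}$$

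**Proposition 13.** *Let $m\ge3$, and take $A$ and $\gamma$ from $\Sigma_m$. The system*

$$\xi^+=A\xi+\gamma(w),\qquad z^{1,+}=u^2,\qquad z^{2,+}=u^m,$$

*where $w^2=z^1+u^1z^2$, $w^m=z^2$ and $w^i=u^i$ otherwise, has a regular flat output with $q=0$. It has no linearizing chain extension with unnested prolongations, whatever prelongations are used.*

*Proof.* The system arises from $\Sigma_m$ by prolonging $w^2-w^1w^m$ and $w^m$ once. So it has the same flat outputs, and again we can take $\zeta=w$.

For the flat output of Lemma 9, the identity $y^2=z^1+y^1z^2$ shows that the state depends on $y^1_{[0]}$. Hence $b_1\ge0$, and $y^2_{[0]}$ is a function of the state and the first entry of (5). All other entries of (4) and (5) have independent differentials modulo $\mathcal X$ at the origin. This proves regularity.

Now assume (9). Since $\mathrm dw^m=\mathrm dz^2\in\mathcal P\subset\mathcal P^y$, Lemma 11 shows that $\mathrm dw'$ and $\mathrm dw'_{[1]}$ lie in $\mathcal P^y$. So $\mathcal P^y$ contains $\mathrm du^k$ for $k\ne2,m$, as well as

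$$\mathrm dw^2_{[1]}-u^m\,\mathrm dw^1_{[1]}=\mathrm du^2+u^1_{[1]}\,\mathrm du^m.$$

Choose $i$ with $l_i=0$. In the coordinates $(\dots,\zeta_{[-1]},x,\bar u,\bar u_{[1]},\dots)$, the vector field $\partial_{\bar u^i}$ annihilates $\mathcal P^y$. The nonzero vector $v=\partial_{\bar u^i}u$ therefore satisfies $v^k=0$ for $k\ne2,m$, and $v^2+u^1_{[1]}v^m=0$. Since $v$ depends only on $(x,u)$, this forces $v=0$, a contradiction. ∎

### D. A Two-Input System that Requires Three Chains

Let $A$ be the $4\times4$ matrix with $Ae_1=e_1$ and $Ae_i=e_i+e_{i-1}$ for $i=2,3,4$. Put

$$\gamma_1(s)=s\,e_4+s^2e_3,\qquad\gamma_2(t)=t\,e_1-t^2e_3.$$

**Proposition 14.** *The system*

$$x^+=Ax+\gamma_1(u^1)+A^5\gamma_2(u^2)\tag{10}$$

*has a regular flat output and a linearizing extension with three chains. No linearizing chain extension of (10) has unnested prolongations or unnested prelongations. In particular, two chains do not suffice.*

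*Proof.* **Step 1: Equivalent systems.** Put $s=u^1$ and $t=u^2_{[5]}$. Define $\xi_k$ for all $k\in\mathbb Z$ by $\xi_5=x$ and $\xi_{k+1}=\xi_k-A^k\gamma_2(t_{[-k-1]})$. Substitution gives

$$\xi_k^+=A\xi_k+\gamma_1(s)+A^k\gamma_2(t_{[-k]}).\tag{11}$$

These are systems of the form (8) with the same space of trajectories as (10).

For $k=0$ and $w=(s+t,t)$, the input term is

$$w^1e_4+(w^1)^2e_3+(e_1-e_4-2w^1e_3)\,w^2.$$

Since $(A,e_1-e_4)$ is controllable, Lemma 9 provides an analytic flat output. After a shift, its first component is $y^1=u^1_{[-5]}+u^2$. The differentials of all shifts of $y^1$ are independent modulo $\mathrm dx$ and $\mathrm du_{[-5,-1]}$. So this flat output is regular with $q=5$. After a single prelongation chain of length $5$ attached to $u^1$, it is regular with $q=0$. Theorem 4 then requires at most two further chains.

**Step 2: A property of all flat outputs.** We claim that

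$$\tau_j(s)=\tau_j(t),\qquad\beta_j(s)=\beta_j(t)\tag{12}$$

for every flat output and every $j$. For $k\neq0$, the vectors $e_4$, $e_3$, $e_1$ and $A^ke_3=e_3+ke_2+\binom k2e_1$ form a basis. Lemma 10 for (11), with $i=j$, thus shows that $DD'$ annihilates $s$, $t_{[-k]}$ and their squares. Hence

$$Ds\,D's=0,\qquad Dt_{[-k]}\,D't_{[-k]}=0.\tag{13}$$

If only one of $s$ and $t$ depended on shifts of $y^j$, then both $D$ and $D'$ would act nontrivially on the corresponding input, contradicting (13). So $k=\tau_j(t)-\tau_j(s)$ is finite. If $k\ne0$, then $Ds\ne0$ and $Dt_{[-k]}\ne0$, and (13) gives $D'(s,t_{[-k]})=0$. This contradicts the definition of $D'$. Exchanging $D$ and $D'$ proves the second equality in (12).

**Step 3: Unnested prolongations.** Here (9) reads $\mathcal P^y=\mathcal P+\operatorname{span}\{\mathrm dh_{[0,l-1]}\}$ with a transformed input $h(x,u)$ and $l\ge0$. Because $\mathrm du^1_{[-1]}\in\mathcal P$, (12) gives $\mathrm du^2_{[0,4]}\in\mathcal P^y$. Intersecting $\mathcal P^y$ with $\delta^{k+1}\mathcal P$ and counting dimensions modulo $\mathcal P$, we obtain $l\ge5$ and

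$$\mathcal P+\operatorname{span}\{\mathrm dh_{[0,k]}\}=\mathcal P+\operatorname{span}\{\mathrm du^2_{[0,k]}\},\qquad k=0,\dots,4.\tag{14}$$

In particular, $\partial_{u^1}h=0$. With $\omega=\partial_xh$, the coefficient of $\mathrm du^1_{[i]}$ in $\mathrm dh_{[k]}$ for $0\le i<k$ is

$$\delta^k\Big(\omega A^{k-i-1}\big(e_4+2u^1_{[i-k]}e_3\big)\Big).$$

By (14), it vanishes for $k\le4$. Since $\omega$ depends only on $(x,u)$, we get $\omega A^pe_4=\omega A^pe_3=0$ for $p=0,\dots,3$. By the Cayley–Hamilton theorem this holds for all $p\ge0$. So (14) holds for all $k\ge0$, and

$$\mathcal P^y=\mathcal P+\operatorname{span}\{\mathrm du^2_{[0,l-1]}\}.$$

This space does not contain $\mathrm du^1$. By (12) it does not contain $\mathrm du^2_{[5]}$ either, so $l=5$.

Thus $\mathcal P^y$ is the past of the system (11) with $k=0$, and $\mathrm ds,\mathrm dt$ form a basis of $\delta\mathcal P^y/\mathcal P^y$. Hence $\tau_j(s,t)=0$ for $j=1,2$, and the two vectors $D_{j,0}(s,t)$ are independent. Lemma 10 for this system gives

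$$D_{j,0}s\;D's-D_{j,0}t\;D't=0,\qquad j=1,2.$$

Therefore $D'(s,t)=0$, a contradiction.

**Step 4: Unnested prelongations.** We repeat Step 3 in reversed time, using

$$x=A^{-1}x^+-A^{-1}\gamma_1(u^1)-A^4\gamma_2(u^2)$$

and writing $h$ as a function of $(x^+,u)$. Up to a shift, the final future is $\mathcal F+\operatorname{span}\{\mathrm dh_{[-l,-1]}\}$. By the second equality in (12), it contains $\mathrm du^1_{[-5,-1]}$.

As before, $\partial_{u^2}h=0$, and $\partial_{x^+}h$ annihilates $A^pe_1$ and $A^pe_3$ for $p=1,\dots,4$, hence for all $p\in\mathbb Z$. So the future equals $\mathcal F+\operatorname{span}\{\mathrm du^1_{[-l,-1]}\}$, and (12) forces $l=5$. This is the fifth backward-shift of the future of (11) with $k=0$. The last argument of Step 3, with $D$ and $D'$ exchanged, gives a contradiction.

Finally, consider an extension with at most two chains. Either one kind of chain is absent, or the first chain is the only one of its kind. In both cases the chains of that kind are unnested, so the extension is not linearizing. ∎

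### E. A Two-Input System at a Singular Equilibrium

The last example is modeled on Cohn's non-elementary $2\times2$ matrix [15]. Its proof uses the cancellation of backtracking steps that is familiar from the tree of lattices [16].

**Proposition 15.** *Take $A$ and $\gamma$ from $\Sigma_2$, and let $p,r,z,u\in\mathbb R^2$. The system*

$$\xi^+=A\xi+\gamma(w),\quad p^+=r,\quad r^+=w,\quad z^+=u,\qquad w=z-p\det(r,u),\tag{15}$$

*has an analytic $(x,u)$-flat output around the origin, but no linearizing chain extension there.*

*Proof.* The rank conditions on (1) hold at the origin. Shifting $\det(p,w)=\det(p,z)$ gives $\det(r,w_{[1]})=\det(r,u)$. Hence

$$p=w_{[-2]},\qquad r=w_{[-1]},\qquad z=w+p\det(r,w_{[1]}),\qquad u=w_{[1]}+r\det(w,w_{[2]}).\tag{16}$$

Conversely, (16) maps every trajectory of $\Sigma_2$ to one of (15). So both systems have the same flat outputs. Since $\nu=4$, the flat output $(w^1,(c\,\xi)_{[1]})$ obtained from Lemma 9 depends only on $\xi$ and $w_{[-2,0]}$. It is therefore a function of the state and the input of (15).

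Suppose that there is a linearizing chain extension. Splitting its prolongation chains into steps of length one gives pasts $\mathcal P=\mathcal P_0,\dots,\mathcal P_N=\mathcal P^y$ with

$$\mathcal P_{i+1}=\mathcal P_i+\operatorname{span}\{\mathrm dh_i\}\subset\delta\mathcal P_i,\qquad\dim(\delta\mathcal P_i/\mathcal P_i)=2,\qquad\mathrm dh_i(0)\notin\mathcal P_i(0).\tag{17}$$

Here $\mathcal P_i(0)$ consists of the values at the origin of those forms in $\mathcal P_i$ whose coefficients are power series.

Take a shortest sequence of spaces that satisfies (17), starts at $\mathcal P$, and ends at $\mathcal P^y$ for some flat output $y$. If $\mathcal P_{i+2}=\delta\mathcal P_i$ for some $i$, then

$$\mathcal P_0,\dots,\mathcal P_i,\ \delta^{-1}\mathcal P_{i+3},\dots,\delta^{-1}\mathcal P_N$$

would be a shorter one. So $\mathcal P_{i+2}$ and $\delta\mathcal P_i$ define different lines in the plane $\delta\mathcal P_{i+1}/\mathcal P_{i+1}$, and

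$$\mathcal P_{i+2}+\delta\mathcal P_i=\delta\mathcal P_{i+1},\qquad 0\le i\le N-2.\tag{18}$$

If $N=0$, we append $\mathcal P_1=\mathcal P_0+\operatorname{span}\{\mathrm dy^1\}$ and replace $y^1$ by $y^1_{[1]}$. Thus we may assume $N\ge1$.

Since $\mathcal P^y\subsetneq\delta\mathcal P_{N-1}\subset\delta\mathcal P^y$, some $D=D_{j,0}$ does not annihilate $\delta\mathcal P_{N-1}$. It annihilates every $\mathcal P_i$. By (18) and descending induction, it does not annihilate $\delta\mathcal P_0$. Hence $Du\ne0$, and $\tau_j(u)=0$ because $\mathrm du\in\delta\mathcal P^y$.

Put $\tau=\tau_j(w_{[2]})$. By Lemma 11, $D_{j,\tau}w_{[2]}=\lambda e_2$ with $\lambda\ne0$. By (16), $u$ depends on no higher shift of $y^j$, and

$$D_{j,\tau}u=\lambda\,w^1\,r\ne0.$$

So $\tau=0$, and $Du$ is a nonzero multiple of $r$.

Finally, $\mathrm dh_0\in\mathcal P_1\subset\delta\mathcal P_0$ gives $0=Dh_0=(\partial_uh_0)\,Du$, and therefore $(\partial_uh_0)\,r=0$. The linear terms of this identity show that $\partial_uh_0(0)=0$. Thus $\mathrm dh_0(0)\in\mathcal P_0(0)$, which contradicts (17). ∎

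Consequently, regularity cannot be omitted from Theorem 4. A condition of this kind is also needed in [7, Prop. 14] if that statement is read at a prescribed equilibrium.
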